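\documentclass[conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assume}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Price of the Return Path in NDN-based Computing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Orchestration algorithms for Named Data Networking (NDN) control interest packets and rely on the data to follow along the reverse path. We determine how much delay this can cost in the worst case. Suppose that routes have at most $H$ hops, and that every resource has a constant capacity equal to $1+\eps$ times the rate at which interests may commit it, with $\eps>0$ fixed. The best possible ratio between the expected round-trip delay of a request and its own interest delay is then $H^{1/\eps}$, up to factors polylogarithmic in $H$. A distributed online randomized scheduler attains this ratio under every interest policy that does not react to the data. On adversarial traffic no scheduler does better, even if it knows the future and the network is acyclic. The same law governs mean delay when packet sizes may differ arbitrarily. If instead all interest delays are at most $D$ and $\eps$ is not an integer, the optimal ratio is $\Theta(D^{1/\lceil\eps\rceil})$, both per request and in the mean, even for equal packet sizes.
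\end{abstract}

\section{Introduction}
In Named Data Networking (NDN), a request travels as a small interest packet, and the data that answers it retraces the path of the interest. This suggests running the whole network from the interest side: each node commits no more work per timeslot than its processors and reverse links can carry. The idea underlies hop-by-hop interest shaping \cite{shaper,mars}, backpressure forwarding and caching \cite{vip}, and the orchestration of computing services \cite{deco,sdado}. Credit-based datacenter transport uses it as well \cite{expresspass}.

Our starting point is the SDADO algorithm of Feng et al. \cite{sdado}, which is designed to deliver function-chaining services with full throughput and low round-trip delay. Its analysis bounds the interest backlog. Data packets return in First-In-First-Out (FIFO) order, and the round trip is evaluated by simulation. Three questions remain for any design of this kind: i) whether a request with a fast interest can always get its data back quickly; ii) how much spare capacity this takes; iii) whether local decisions are enough.

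Existing scheduling theory gives partial answers. If every interest delay is at most $D$, the returning data is leaky-bucket traffic with burst $D$. Adversarial queueing results \cite{universal,source} then bound the return delay, although FIFO can be unstable in that model at arbitrarily low load \cite{fifo}. These bounds depend on the \emph{largest} interest delay, which may be unbounded under backpressure with random arrivals. The congestion-plus-dilation theorem \cite{lmr} treats a single batch, and its dynamic version \cite{sessions} treats sessions with fixed rates. For individual deadlines, Deng et al. \cite{deng} use capacity logarithmic in the route length to deliver most of the packets that an offline scheduler can deliver. In computing networks, stability has been transferred from virtual to physical queues \cite{ucnc}. Closest in form to our results is the tradeoff of Miller et al. \cite{miller} between bandwidth and \emph{buffer space} on a line, which also uses a hierarchy of scales. We know of no earlier tight relation between the two delays of a request.

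In this paper, we answer the three questions in the worst case, for constant capacities and any fixed headroom $\eps>0$. Our contributions are the following.

i) We give a distributed online scheduler that returns each data packet in expected time $H^{1/\eps}(\log H)^{O(1)}$ times its own interest delay, where $H$ is the hop limit. It applies to every interest policy that does not react to the data. It needs no knowledge of the topology, the traffic, or the largest delay.

ii) We prove a matching lower bound of $H^{1/\eps}/(\log H)^{O(1)}$ against all schedulers, including offline ones, on adversarial traffic. It holds per request with equal packet sizes, and for mean delay with unequal sizes. Thus no fixed overprovisioning makes interest delay a constant-factor proxy for round-trip delay. Doubling every capacity still leaves a factor of about $H$.

iii) When interest delays are at most $D$ and $\eps$ is not an integer, we show that the optimal ratio is $\Theta(D^{1/\lceil\eps\rceil})$. This lower bound holds for mean delay with equal sizes, even if no interest ever waits.

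iv) We deduce that the exponent $1/\eps$ also governs ordinary packet routing with release times and deadlines that each link could meet on its own.

Section \ref{sec_model} gives the model. Section \ref{sec_alg} describes two return schedulers, and Section \ref{sec_analysis} states their guarantees and the lower bounds. Section \ref{sec_conclusion} concludes, and the appendices contain the proofs.

\section{System Model}
\label{sec_model}
\subsection{Network and Service Model}
Timeslot $t$ is the interval $[t,t+1)$. A \emph{resource} is a link, a processor, or a data producer. A link is identified with the reverse link that carries its data. Request $p$ has a route of resources $e_{p,1},\dots,e_{p,h_p}$, listed in the order in which its interest visits them. A route may repeat a resource.

The $i$-th visit commits \emph{work} $v_{p,i}\in(0,1]$, measured as a fraction of the per-slot capacity offered to the interests. In the notation of \cite{sdado}, the work is $z^{(\phi,k)}/\bar C_{ji}$ on a link, $r^{(\phi,k)}/C_i^{\rm pr}$ on a processor, and $z^{(\phi,0)}/C_i^{\rm dp}$ at a producer. Each interest yields one data packet, so there is no interest aggregation. Capacities are constant in time.

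\subsection{Queuing Model}
Request $p$ is issued at time $a_p$, and its interest makes its visits in slots
\[
a_p\le f_{p,1}<\dots<f_{p,h_p}.
\]
Let $b_p=f_{p,h_p}+1$. The \emph{interest delay} is $d_p=b_p-a_p\ge h_p$. A \emph{trace} is a collection of such requests, finitely many per slot, that satisfies constraint \eqref{eq_shape} below. It has \emph{hop limit} $H$ if all $h_p\le H$, and \emph{lifetime} $D$ if all $d_p\le D$. It has \emph{unit works} if all $v_{p,i}=1$.

From time $b_p$ on, the data of $p$ must receive the committed work at $e_{p,h_p},\dots,e_{p,1}$, in this order. A visit may start in the slot after the preceding one is completed. The \emph{return delay} $R_p$ is the time from $b_p$ to the end of the slot in which the last visit is completed. The round-trip delay is $d_p+R_p$.

\subsection{System Constraints}
Interests are shaped as in \cite{sdado}:
\begin{equation}\label{eq_shape}
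\sum_{(p,i):\ e_{p,i}=e,\ f_{p,i}=t}v_{p,i}\le1,\qquad\forall e,t.
\end{equation}
Summing over the slots of an interval $J$ gives
\begin{equation}\label{eq_window}
\sum_{(p,i):\ e_{p,i}=e,\ [a_p,b_p)\subseteq J}v_{p,i}\le|J|,\qquad\forall e,J.
\end{equation}
In a \emph{return schedule with headroom $\eps$}, each resource performs at most $1+\eps$ units of work per slot, divided arbitrarily among its waiting packets. Equivalently, the interest policy is offered a fraction $1/(1+\eps)$ of the true capacities.

Throughout, $\eps>0$ is fixed, implied constants may depend on $\eps$, and $\log$ has base $2$.

\section{Return Scheduling}
\label{sec_alg}
\subsection{Multi-Scale Return (MSR)}
MSR gives each packet a random initial delay and then one time window per hop. This device comes from \cite{lmr,universal,source}. What we add is a random choice among many time scales, which leaves so little traffic on each scale that all scales can share the same headroom.

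Given $H\ge4$, define
\begin{gather*}
\Lambda=\lceil\max\{3,\,6/\eps,\,\log H\}\rceil,\qquad m=\lceil\log_\Lambda H\rceil+1,\\
\theta=\frac{\eps-3/\Lambda}{m+1},\qquad k=\Big\lceil\frac{1+5/\Lambda}{\theta}\Big\rceil,\qquad A=3k\Lambda^2 .
\end{gather*}
Let $W$ be the least power of $\Lambda$ with
\begin{equation}\label{eq_W}
W\ge2A\ln\big(12A^2H(m+1)\Lambda^{m+k}\big).
\end{equation}
A \emph{scale} is an integer $n$ with $\Lambda^n\ge W$. For each scale, put
\[
F_n=\Lambda^n,\qquad\tau_n=\max\{W,\Lambda^{n-m}\},\qquad M_n=F_n/\tau_n .
\]
The scale-$n$ \emph{window} with index $x$ is $[x\tau_n,(x+1)\tau_n)$. Any two windows are nested or disjoint.

Request $p$ draws a \emph{lane} $\lambda_p$ uniformly from $\{0,\dots,k-1\}$. The \emph{scales of $p$} are those $n\equiv\lambda_p\pmod k$ with $F_n\ge\Lambda Wd_p$. Each of them satisfies
\begin{equation}\label{eq_small}
d_p\le F_n/\Lambda,\qquad h_p\le M_n/\Lambda,
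\end{equation}
because $M_n=\min\{F_n/W,\Lambda^m\}$. For each of its scales, $p$ draws an offset $U_{p,n}$ uniformly from $\{0,\dots,M_n-1\}$. All draws are independent.

Number the return visits of $p$ by $i=0,\dots,h_p-1$. At scale $n$, visit $i$ is \emph{planned} for the window with index
\begin{equation}\label{eq_plan}
\lceil b_p/\tau_n\rceil+M_n+U_{p,n}+i .
\end{equation}
The last of these windows ends by time $b_p+(2M_n+h_p)\tau_n$. By \eqref{eq_small}, all of them lie in
\begin{equation}\label{eq_range}
[\,b_p+F_n,\ a_p+3F_n).
\end{equation}
Since $\Lambda\ge3$, the plan at one scale ends before the plan at the next scale begins. Algorithm \ref{alg_msr} uses only the slot clock and the headers of the packets at a resource.

\begin{algorithm}
\caption{MSR at resource $e$ in timeslot $t$}
\label{alg_msr}
\begin{algorithmic}[1]
\REQUIRE Each packet carries a current scale, initially the smallest of its scales.
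\FOR{each scale $n$ with a window $J$ starting at $t$}
\STATE Let $P$ be the packets at $e$ with current scale $n$ whose pending visit is planned for $J$ at that scale.
\IF{these visits have total work at most $\theta\tau_n$}
\STATE \emph{Admit} them for window $J$.
\ELSE
\STATE \emph{Reject} them: every packet in $P$ stays at $e$ and changes its current scale to $n+k$.
\ENDIF
\ENDFOR
\STATE Serve the unfinished admitted visits at total rate $1+\eps$, shortest window first.
\end{algorithmic}
\end{algorithm}

\subsection{Mirrored Return}
When a lifetime $D$ is known, the data can replay the interest schedule backward. Fix an integer $g$ with $1\le g<1+\eps$, and put
\[
q=\lceil g/(1+\eps-g)\rceil,\qquad D_j=\lceil D^{j/g}\rceil,\quad1\le j\le g.
\]
The \emph{class} of $p$ is the least $j$ with $d_p\le D_j$. Its \emph{mirror} $\mu_p$ is the first multiple of $qD_j$ that is at least $b_p$. A visit of work $v$, made by the interest in slot $f$, is served at rate $v/q$ during
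\begin{equation}\label{eq_mirror}
\big[\mu_p+q(\mu_p-f-1),\ \mu_p+q(\mu_p-f)\big).
\end{equation}
The rule is deterministic and local. The data packet carries $\mu_p$, and $f$ is a timestamp in the Pending Interest Table.

\section{Algorithm Analysis}
\label{sec_analysis}
We first analyze MSR, under the following assumption.

\begin{assume}\label{as_open}
The trace has hop limit $H\ge4$ and is independent of the random draws of the return scheduler.
\end{assume}

We may therefore regard the trace as fixed.

\begin{lem}\label{lem_window}
Under MSR, every admitted visit is completed within its window.
\end{lem}

\begin{lem}\label{lem_reject}
Conditionally on the draws of $p$, the probability that $p$ is rejected at scale $n$ is at most $H\exp(-\tau_n/A)$.
\end{lem}

\begin{thm}\label{thm_upper}
With Assumption \ref{as_open}, MSR gives every request
\[
\E R_p\le H^{1/\eps}(\log H)^{O(1)}\,d_p .
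\]
\end{thm}
\begin{proof}
Appendix \ref{app_upper} proves both lemmas and the theorem.
\end{proof}

SDADO bases its decisions on interest backlogs and discovered distances, so it does not react to the data. Its interests may loop. If the data skips the loops within each stage of a chain, then \eqref{eq_shape} is preserved, and $H\le|\mathcal V|(\max_\phi K_\phi+1)$ for $|\mathcal V|$ nodes and chains of $K_\phi$ functions. With headroom $\eps$ and MSR in place of FIFO, any bound on its mean interest delay thus becomes a bound on its mean round-trip delay.

The next theorem shows that the exponent is optimal.

\begin{thm}\label{thm_lower}
For all sufficiently large $H$, the following hold with $S=H^{1/\eps}/(\log H)^{O(1)}$.

i) There is a finite trace with unit works and hop limit $H$ on which every return schedule with headroom $\eps$ has a request with $\E R_p\ge Sd_p$. The schedule may be randomized and may know the whole trace. The interests follow fixed routes in an acyclic network under work-conserving FIFO service.

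ii) There is a finite trace with unequal works and hop limit $H$ on which every such schedule has $\sum_pR_p\ge S\sum_pd_p$.
\end{thm}
\begin{proof}
See Appendix \ref{app_lower}.
\end{proof}

The exponent has an intuitive explanation. Consider a packet that takes time $F$ to return over $H$ links. Congestion lasting much longer than $F$ was already seen by its interest. Congestion much shorter than $F/H$ can be waited out at every hop. On the $\log H$ time scales in between, the packet must use the headroom. A delay ratio $S$ lets the scheduler spread this burden over $\log S$ scales, which requires $\eps\log S\gtrsim\log H$.

A bounded lifetime leads to a different law.

\begin{thm}\label{thm_life}
Let $g\ge1$ be a fixed integer.

i) If $\eps>g-1$, mirrored return is feasible on every trace with lifetime $D$ and gives $R_p\le2q(q+2)D^{1/g}d_p$. With $g=1$, it gives $R_p\le q(q+2)D$, where $q=\lceil1/\eps\rceil$.

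ii) If $\eps<g$, then for all sufficiently large $D$ there is a finite trace with unit works and lifetime $D$, in which no interest ever waits, such that every return schedule with headroom $\eps$ has $\sum_pR_p=\Omega(D^{1/g})\sum_pd_p$.

Hence, for non-integer $\eps$, the optimal worst-case ratio is $\Theta(D^{1/\lceil\eps\rceil})$, both per request and in the mean.
\end{thm}
\begin{proof}
See Appendix \ref{app_life}.
\end{proof}

So the \emph{largest} delay transfers from interests to data at a constant cost, while individual and mean delays do not.

Finally, we leave NDN. A \emph{deadline instance} consists of packets with fixed routes of $h_p\le H$ visits, works in $(0,1]$, release times $a_p$, and deadlines $b_p\ge a_p+h_p$. It is \emph{linkwise feasible} if \eqref{eq_window} holds, that is, if each resource could meet all deadlines at unit speed were the order of visits ignored. For unit packets on simple paths with a common release time and deadline, all packets can then be delivered in time $O(b_p-a_p)$ \cite{lmr}. With individual windows, this fails at every constant speed.

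\begin{coro}
For $H\ge4$, every linkwise feasible instance can be scheduled online at speed $1+\eps$ so that each packet has expected delay at most $H^{1/\eps}(\log H)^{O(1)}(b_p-a_p)$. No exponent smaller than $1/\eps$ is possible, even offline.
\end{coro}
\begin{proof}
MSR and its analysis use only \eqref{eq_window} and $h_p\le d_p$, which gives the upper bound.

For the lower bound, fix an integer $r\ge1$ and define $\eps'$ by $1+\eps'=(1+\eps)(1+1/r)$. Take the trace of Theorem \ref{thm_lower}(i) for $\eps'$. Reverse each route, divide all works by $1+1/r$, and give $p$ the window $[b_p,b_p+rd_p)$. If this window lies in $J$, then $[a_p,b_p)$ lies in $J$ extended to the left by $\lfloor|J|/r\rfloor$. The new instance is therefore linkwise feasible. A schedule for it at speed $1+\eps$ is a return schedule with headroom $\eps'$. The exponent is thus at least $1/\eps'$, which tends to $1/\eps$ as $r$ grows.
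\end{proof}

\section{Conclusions}
\label{sec_conclusion}
With fixed headroom $\eps$ and constant capacities, the worst-case price of the return path is $H^{1/\eps}$ up to polylogarithmic factors, and local online decisions attain it. With lifetime $D$ and non-integer $\eps$, the price is $\Theta(D^{1/\lceil\eps\rceil})$.

The lower bounds use time-varying traffic and large networks, of size quasi-polynomial in $H$ for Theorem \ref{thm_lower} and exponential in a power of $D$ for Theorem \ref{thm_life}. They make no claim about SDADO under i.i.d.\ arrivals. Two cases remain open. One is integer $\eps$ in Theorem \ref{thm_life}. The other is the exponent of $H$ for mean delay with unit works, which our results place between $1/(\lfloor\eps\rfloor+1)$ and $1/\eps$.

\appendices

\section{Proof of Theorem \ref{thm_upper}}
\label{app_upper}

\begin{proof}[Proof of Lemma \ref{lem_window}]
Suppose that a visit admitted at $e$ for a window $J$ is unfinished when $J$ ends. Choose such a $J$ with the earliest end, and write $|J|=\Lambda^l$. Throughout $J$, the resource works at full rate on visits whose windows are no longer than $J$. Windows that end by the start of $J$ leave no unfinished work. Hence the work admitted at $e$ for windows contained in $J$ exceeds $(1+\eps)|J|$.

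We bound this work by scale.
\begin{itemize}
\item If $n>l+m$, then $\tau_n>|J|$, so scale $n$ contributes nothing.
\item Each scale $n\in\{l,\dots,l+m\}$ contributes at most $\theta|J|$, by the admission rule.
\item Suppose that a visit of $p$ is admitted at a scale $n<l$ for a window in $J$. By \eqref{eq_range}, $[a_p,b_p)$ lies in $J$ extended to the left by $3|J|/\Lambda$. A visit is admitted at most once, so by \eqref{eq_window} these scales \emph{together} contribute at most $(1+3/\Lambda)|J|$.
\end{itemize}
The total is at most $(1+3/\Lambda+(m+1)\theta)|J|=(1+\eps)|J|$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_reject}]
Fix a visit of $p$, its resource $e$, and its planned scale-$n$ window $J$. For each other request $p'$, let $X_{p'}$ be the work that $p'$ plans at $e$ for $J$ at scale $n$, whether or not $p'$ ever uses that plan. Put $X_{p'}=0$ if $n$ is not a scale of $p'$. A plan has at most one visit per window, so these variables lie in $[0,1]$. They are independent, since each depends only on the draws of one request.

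A given visit is planned for $J$ at scale $n$ with probability at most $1/(kM_n)$. If this probability is positive, then \eqref{eq_small} and \eqref{eq_plan} confine $\lceil b_{p'}/\tau_n\rceil$ to a fixed set of at most $(1+1/\Lambda)M_n$ consecutive integers. As $d_{p'}\le F_n/\Lambda$, the interval $[a_{p'},b_{p'})$ then lies in a fixed interval of length $(1+2/\Lambda)F_n$. By \eqref{eq_window},
\[
\E\sum\nolimits_{p'}X_{p'}\le\nu\triangleq(1+2/\Lambda)\tau_n/k .
\]
Since $\tau_n\ge W\ge k\Lambda$, rejection of this visit requires
\[
\sum\nolimits_{p'}X_{p'}>\theta\tau_n-1\ge(1+4/\Lambda)\tau_n/k\ge(1+1/\Lambda)\nu .
\]
By the Chernoff bound, this has probability at most $\exp(-\nu/(3\Lambda^2))\le\exp(-\tau_n/A)$. A union bound over the at most $H$ visits completes the proof.
\end{proof}

We now prove the theorem. By Lemma \ref{lem_window} and \eqref{eq_range}, a packet is always present when the window of its pending visit begins. If it uses scale $n$ and is not rejected there, then $R_p\le3F_n$. Its first scale has $F_n\le\Lambda^{k+1}Wd_p$. Lemma \ref{lem_reject} therefore gives
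\[
\E R_p\le3\Lambda^{k+1}Wd_p+\sum\nolimits_n3F_{n+k}H\exp(-\tau_n/A).
\]
We have $F_{n+k}\le\Lambda^{m+k}\tau_n$, and each value of $\tau_n$ occurs for at most $m+1$ scales. Also $\tau_n\ge W$ and $\sum_{\tau\ge1}\tau\exp(-\tau/(2A))\le4A^2$. The last sum is thus at most
\[
12A^2H(m+1)\Lambda^{m+k}\exp(-W/(2A))\le1,
\]
by \eqref{eq_W}. Hence $\E R_p\le(3\Lambda^{k+1}W+1)d_p$.

Finally, $\Lambda=\Theta(\log H)$ and $m=O(\Lambda)$, so
\[
k\le\frac{m+1}{\eps}\big(1+O(1/\Lambda)\big)+1=\frac{\log_\Lambda H}{\eps}+O(1).
\]
It follows that $\Lambda^{k+1}\le H^{1/\eps}(\log H)^{O(1)}$ and $W\le(\log H)^{O(1)}$. \hfill$\square$

\section{Proof of Theorem \ref{thm_lower}}
\label{app_lower}
We construct a random trace together with a price for each link and slot. We then show that returning most requests on time would cost more than the price of all available capacity. The parameters below are local to this appendix.

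\subsection{Parameters}
Let $k$ be a large integer, and put
\begin{gather*}
m=\lceil\eps k\rceil+1,\qquad G=\lceil11(2+\eps)k\rceil,\qquad\gamma=1/G,\\
Q=kG,\qquad\Gamma=2Q^{1+\lceil m/k\rceil},\qquad C=k2^m,\\
B=\lceil2\Gamma G^2\ln(G^3C^2)\rceil,\qquad\ell=BGC,\\
K=\frac{2^k}{4G^2},\qquad N=kG\lceil m/k\rceil,\qquad\beta=2G(\ell+2^k).
\end{gather*}
Then $K\ge1$ and $Q\ge2m$. Since $\lceil m/k\rceil=O(1)$, we have $2^{\eps k}\le\ell\le2^{\eps k}k^{O(1)}$. Take the largest $k$ with $2\ell+1\le H$. Then $k=O(\log H)$ and
\begin{equation}\label{eq_K}
\gamma K\ge H^{1/\eps}/(\log H)^{O(1)}.
\end{equation}
A request is \emph{on time} if $R_p\le Kd_p$, and \emph{late} otherwise.

\subsection{Labels and Prices}
Let $\sigma_n=\beta2^n$ and $T=\sigma_N$. For $0\le n\le N$, the \emph{epochs of scale $n$} are the intervals $[i\sigma_n,(i+1)\sigma_n)\subseteq[0,T)$. They form a binary tree.

There are $M$ \emph{shared links}, numbered $1,\dots,M$. Each labels the tree independently, from the top down. The root is \emph{open}. Each child of an open epoch is labeled independently, according to its scale $n$:
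\begin{itemize}
\item If $k\nmid n$, it is \emph{hot} with probability $1/Q$ and open otherwise.
\item If $k\mid n$, it is hot with probability $1/Q$, open with probability $1/Q$, and \emph{booked} otherwise.
\end{itemize}
Descendants of hot or booked epochs get no label. The hot and booked epochs of a link are therefore pairwise disjoint.

Let $o_n$ be the probability that a given scale-$n$ epoch is open on a given link, and set $M=\lceil\ell G^2/o_0\rceil$. If $k\mid j$ and $j\le n<j+k\le N$, then
\begin{equation}\label{eq_o}
o_{j+1}=(1-1/Q)^{n-j}o_{n+1}\ge(1-\gamma)o_{n+1}.
\end{equation}

During a hot epoch of scale $n$, a link has \emph{price} $y_n=Q/o_{n+1}$ per unit of work. All other prices are zero. A data packet \emph{pays} the current price for all the work it receives. Let $Y$ be the sum of the prices over all links and slots. An epoch of scale $n<N$ is hot with probability $1/y_n$, so
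\begin{equation}\label{eq_Y}
\E Y=NMT.
\end{equation}
In any return schedule, the packets together pay at most $(1+\eps)Y$.

\subsection{The Trace}
All works equal one, and there are two kinds of requests.

\emph{Short requests.} In each slot of each hot epoch of a link, one request is issued. It crosses that link and reaches a producer attached to it, so $d_p=2$.

\emph{Long requests.} Call $j$ a \emph{level} if $k\mid j$ and $m\le j<N$. For each level $j$ and each epoch $I$ of scale $j$, list the links on which $I$ is booked, in increasing order. Cut the list into \emph{groups} of $G\ell$ links and discard the remainder. Give each group its own producer, and cut the group into $G$ runs of $\ell$ links.

Each run defines a route. It crosses the links of the run in increasing order and ends at the producer of the group. After each shared link, a connector link leads to the next shared link or to the producer. The route has $2\ell+1\le H$ resources. One request is issued on it in each of the first $\sigma_j-2\ell$ slots of $I$.

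The network is acyclic. If interests cross links without waiting, those of $I$ cross all their shared links during $I$, so no two interests meet on a shared link. None meet on a connector either, since it is fed by a single shared link. Under work-conserving FIFO, interests therefore wait only at the group producers, each of which serves one per slot.

All requests of a group are committed within $(G+1)\sigma_j\le2G\sigma_j$ slots of the start of $I$. At most $\sigma_j$ of them are committed during $I$. Hence at least
\begin{equation}\label{eq_count}
G(\sigma_j-2\ell)-\sigma_j\ge(1-2\gamma)G\sigma_j
\end{equation}
of them have $b_p$ after the end of $I$. We call these requests \emph{displaced}.

\subsection{Payments of On-Time Requests}
Fix an epoch $I$ at level $j$, and let $\hat I$ be its ancestor of scale $j+k$. An on-time request of $I$ has returned within
\[
2G\sigma_j(1+K)\le4GK\sigma_j=\gamma\sigma_{j+k}
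\]
slots of the start of $I$. Call $I$ \emph{early} if it starts at least $\gamma\sigma_{j+k}$ slots before $\hat I$ ends. At least a fraction $1-\gamma$ of the scale-$j$ epochs are early. A displaced on-time request of an early epoch $I$ receives all its return service in the part of $\hat I$ after $I$.

That part is a disjoint union of at most $k$ epochs $P$, each a sibling of $I$ or of an ancestor of $I$. Such a $P$ has a scale $n$ with $j\le n<j+k$. Cut it into $2^m$ \emph{cells}, namely its descendants of scale $n-m\ge0$. There are at most $C$ cells in total.

Condition on the set of links on which $I$ is booked. This fixes the groups of $I$. On each of these links the parent of $P$ is open, because it is a proper ancestor of $I$. The labels inside $P$ are still independent across these links and follow the labeling rule.

For such a link $s$ and a cell $c\subseteq P$, put $Z(s,c)=y_{n'}$ if $c$ lies in a hot epoch of $s$ of scale $n'\in[n-m,n]$, and $Z(s,c)=0$ otherwise. The price of $s$ is at least $Z(s,c)$ throughout $c$. Each of the $m+1$ scales $n'$ occurs with conditional probability $o_{n'+1}/(Qo_{n+1})$. Thus the conditional mean is
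\[
\E Z(s,c)=(m+1)/o_{n+1}.
\]
Any $m$ consecutive scales include at most $\lceil m/k\rceil$ multiples of $k$, and $(1-1/Q)^m\ge1/2$. Therefore
\[
0\le o_{n+1}Z(s,c)\le Q\,o_{n+1}/o_{n-m+1}\le\Gamma .
\]

Cut each run into $GC$ \emph{blocks} of $B$ consecutive shared links. By the Chernoff bound and \eqref{eq_o}, a given block $\mathcal B$ and cell $c$ satisfy
\begin{equation}\label{eq_block}
\sum_{s\in\mathcal B}Z(s,c)\ge(1-\gamma)^2\frac{Bm}{o_{j+1}},
\end{equation}
except with probability at most $\exp(-\gamma^2B/(2\Gamma))\le G^{-3}C^{-2}$. Call a group \emph{good} if \eqref{eq_block} holds for all its $G^2C$ blocks and all cells. Each group is good with conditional probability at least $1-\gamma$.

Now take a displaced on-time request of a good group in an early epoch. Its $GC$ blocks are served in disjoint time intervals, and there are fewer than $C$ boundaries between cells. So at least $(1-\gamma)GC$ of its blocks are each served inside a single cell. By \eqref{eq_block}, whatever the schedule, the request pays at least
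\begin{equation}\label{eq_value}
(1-\gamma)^3\,\ell m/o_{j+1}.
\end{equation}

\subsection{Comparison with Capacity}
Assign each request a \emph{value} $\pi_p$ that does not depend on the return schedule:
\begin{itemize}
\item A displaced request of a good group in an early epoch has value \eqref{eq_value}.
\item A short request issued at least $2K+2$ slots before the end of its hot epoch, of scale $n$, has value $y_n$.
\item Every other request has value zero.
\end{itemize}
Every on-time request pays at least its value. Let $V=\sum_p\pi_p$.

Since $2K+2\le\gamma\beta$, the short requests have total value at least $(1-\gamma)Y$. For an epoch at level $j$, the expected number of links in groups is at least
\[
(1-2/Q)Mo_{j+1}-G\ell\ge(1-2\gamma)Mo_{j+1}.
\]
Multiply the number of early epochs, the expected number of good groups in each, \eqref{eq_count}, and \eqref{eq_value}. The expected value at level $j$ is at least
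\[
(1-9\gamma)\,\frac{T}{\sigma_j}\cdot\frac{Mo_{j+1}}{G\ell}\cdot G\sigma_j\cdot\frac{\ell m}{o_{j+1}}=(1-9\gamma)mMT .
\]
There are $N/k-\lceil m/k\rceil=(1-\gamma)N/k$ levels. With \eqref{eq_Y}, this gives
\[
\E V\ge(1-10\gamma)(1+m/k)\,\E Y .
\]
We have $m/k\ge\eps+1/k$ and $11\gamma(2+\eps)\le1/k$, so
\[
(1-\gamma)\E V>(1-11\gamma)\big(1+\eps+\tfrac1k\big)\E Y\ge(1+\eps)\E Y .
\]

Fix a labeling for which $(1-\gamma)V>(1+\eps)Y$. In every return schedule, the on-time requests have total value at most $(1+\eps)Y$. The late requests therefore have total value at least $\gamma V>0$, and
\[
\sum\nolimits_p\pi_pR_p/d_p\ge\gamma KV .
\]
Taking expectations over any randomness of the schedule, some request has $\E R_p\ge\gamma Kd_p$. With \eqref{eq_K}, this proves part i).

\subsection{Mean Delay}
Let $L=\sum_pd_p/V$. Replace each request $p$ by $n_p=1+\lfloor L\pi_p/d_p\rfloor$ copies, with the same route and slots and with work $1/n_p$ per visit. Constraint \eqref{eq_shape} is preserved, and the total interest delay is $\sum_pn_pd_p\le2LV$.

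Give each copy the value $\pi_p/n_p$. The payment argument applies to each copy separately, so the late copies have total value at least $\gamma V$. A late copy has return delay greater than $Kd_p\ge KL\pi_p/n_p$. The total return delay is thus at least $\gamma KLV$, and the ratio of the totals is at least $\gamma K/2$. This proves part ii). \hfill$\square$

\section{Proof of Theorem \ref{thm_life}}
\label{app_life}
\subsection{Upper Bound}
The intervals \eqref{eq_mirror} of a request are disjoint, start no earlier than $b_p$, and come in the reverse order of its interest visits. By \eqref{eq_shape}, the requests with a given class and mirror use each resource at rate at most $1/q$.

For class $j$ and mirror $\mu$, all interest slots satisfy $1\le\mu-f\le(q+1)D_j$. The replay therefore lies in $[\mu,\mu+q(q+1)D_j)$. Mirrors of class $j$ are $qD_j$ apart, so at most $q+1$ of their replays are in progress at once. The total rate is at most $g(q+1)/q\le1+\eps$, so the schedule is feasible.

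Since $\mu_p-b_p<qD_j$, we get $R_p\le q(q+2)D_j$. The definition of the class gives $D_j\le2D^{1/g}d_p$, which proves part i).

\subsection{The Trace for the Lower Bound}
Since $\eps<g$, we can fix an integer $Q\ge2$ with
\[
\delta\triangleq(g+1)(1-1/Q)^3-(1+\eps)>0 .
\]
Let $\beta=3Q^g$, and let $N$ be the largest multiple of $Q$ with $\beta N^g+1\le D$. Then $N=\Theta(D^{1/g})$.

Put $\sigma_j=\beta N^j$ and $T=\sigma_{g+1}$. For $0\le j\le g+1$, let $\mathcal J_j$ be the partition of $[0,T)$ into \emph{epochs of level $j$}, of length $\sigma_j$. The epochs form an $N$-ary tree. Let $\mathcal J=\mathcal J_1\cup\dots\cup\mathcal J_g$.

The shared links are the pairs $(x,u)$, where $x:\mathcal J\to\mathbb Z_Q$ and $u\in\mathbb Z_{N^g}$. Let $M$ be their number.
\begin{itemize}
\item A link is \emph{hot} in slot $t$ if $x$ vanishes on all $g$ epochs of $\mathcal J$ that contain $t$.
\item A link is \emph{booked} for an epoch $I$ of level $j\le g$ if $x$ vanishes on the proper ancestors of $I$ in $\mathcal J$, and also $x(I)\ne0$ when $j\ge1$.
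\end{itemize}
There are $Y=MT/Q^g$ hot link-slot pairs. For each slot, each link is booked for exactly one epoch containing that slot.

For $I$ of level $j\le g$, let $\mathcal G_I\subseteq\mathbb Z_Q^{\mathcal J}$ be the subgroup generated by the indicator functions of $\mathcal J_i\setminus\{I\}$, $1\le i\le j$. It has order $Q^j$. A \emph{block} is a set $X\times\{u\}$, where $X$ is a coset of $\mathcal G_I$. Adding an element of $\mathcal G_I$ changes $x$ neither on $I$ nor on its ancestors. So the links booked for $I$ form a union of blocks.

These blocks have the following property.

\smallskip
\noindent$(*)$ \emph{In every slot of the parent of $I$ outside $I$, each block booked for $I$ contains exactly one hot link.}
\smallskip

Indeed, above level $j$ the epochs containing the slot are ancestors of $I$, where $x$ vanishes. At each level $1\le i\le j$, the epoch containing the slot belongs to $\mathcal J_i\setminus\{I\}$. Exactly one coefficient of the $i$-th generator makes $x$ vanish there.

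Fix an ordering of each coset. For each $I$ of level $j\le g$, each block $X\times\{u\}$ booked for $I$, and each $w\in\{0,\dots,\beta-1\}$, issue one request with unit works at the start of $I$. For $0\le r<N^j$, this request traverses the block $X\times\{u+r\}$ during the $r$-th level-$0$ epoch of $I$. It crosses link number $i$ of that block, $0\le i<Q^j$, in slot $(w+3i)\bmod\beta$ of that epoch. In every other slot of $I$ it crosses a private link. In the slot after $I$ it visits a private producer.

The shared links of a request are distinct and are crossed at least three slots apart, so private links can join them into a path. A shared link and a slot determine $I$, $r$, $X$, $u$ and $w$. Hence \eqref{eq_shape} holds. No interest waits, and $d_p=\sigma_j+1\le D$.

\subsection{Counting Hot Work}
Call a level-$j$ request \emph{on time} if $R_p<\sigma_{j+1}/Q$, and \emph{late} otherwise. Call $I$ \emph{early} if it is not among the last $N/Q$ children of its parent. An on-time request of an early epoch $I$ is served within the $\sigma_{j+1}/Q$ slots after $I$. These slots lie in the parent of $I$.

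The set of hot links is constant during each level-$1$ epoch. For $j\ge1$, the slots just described form $N^j/Q$ such epochs. So at least $(1-1/Q)N^j$ of the $N^j$ blocks of the request are each served inside one level-$1$ epoch. For $j=0$ the same holds, because the parent is itself a level-$1$ epoch. By $(*)$, the request receives at least
\[
\pi_p\triangleq(1-1/Q)N^j
\]
units of work on hot link-slot pairs. Put $\pi_p=0$ for requests of epochs that are not early.

For $j\ge1$, the number of level-$j$ requests, multiplied by $N^j$, is
\[
\frac{T}{\sigma_j}\cdot\frac{(1-1/Q)M}{Q^{g-j}\,Q^j}\cdot\beta\cdot N^j=(1-1/Q)Y .
\]
For $j=0$ it is $Y$. Consequently,
\[
\sum_p\pi_p\ge(g+1)(1-1/Q)^3Y,\qquad\sum_pd_p\le2\beta(g+1)Y .
\]
The hot pairs supply at most $(1+\eps)Y$ units of work. So the sum of $\pi_p$ over the late requests is at least $\delta Y$. A late request has $R_p\ge\beta N^{j+1}/Q\ge(\beta N/Q)\pi_p$. Therefore
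\[
\frac{\sum_pR_p}{\sum_pd_p}\ge\frac{\delta N}{2Q(g+1)}=\Omega(D^{1/g}),
\]
which proves part ii). For non-integer $\eps$, both parts apply with $g=\lceil\eps\rceil$. \hfill$\square$

\end{document}
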